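# The Function Class and Frequency Response of Quantum Neural Networks with Noisy Data Re-uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

When each input is uploaded once, noise aligned with the encoding rotations multiplies a Fourier mode by $(1-2\gamma)^{\|\boldsymbol\omega\|_1}$. Here we determine what a network can compute when the same input passes through a noisy gate $L$ times, with arbitrary quantum processing in between. For aligned noise, the set of outputs becomes that of a classical device that sees the input once, through Gaussian noise of variance $4\gamma(1-\gamma)/[(1-2\gamma)^2L]$. For general noise, we find the best inner and outer approximations by such classical devices. They are fixed by the symmetric and right logarithmic derivative Fisher informations of the gate, and depolarizing noise leaves a gap between them. We further prove that the largest amplitude at frequency $k$ is $e^{-LI(k/L)+o(L)}$, where $I$ is the Legendre transform of the logarithm of the diamond norm of one gate at imaginary input. For aligned noise, $I$ has a closed form and gives the amplitude within a constant factor for every $L$ and $k$.

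## I. Introduction

A quantum neural network (QNN) gains nonlinearity by uploading its input repeatedly. With $L$ Pauli rotations by an angle $x$, its output is a trigonometric polynomial of degree at most $L$ [1]. Building on Ref. [2], Lu *et al.* [3] showed that axis-aligned noise damps Fourier modes exponentially. Their theorem treats every rotation angle as a separate variable. Their main experiment instead feeds the same $x$ into all noisy encoding gates and keeps the other gates clean. Pauli paths with different damping then land on the same frequency, and noise is no longer a Fourier multiplier. This raises a question: which functions can such a network compute, if everything except the encoding gate may be chosen freely?

Earlier work gives partial information. Gaussian frequency profiles are known for noiseless circuits with random layers [4], and amplitude ceilings are known for a single layer of uploads on a product state [5]. Approximation bounds and coefficient variances have been obtained for particular noisy architectures [6]. Channel metrology [7,8] covers all architectures, but its Fisher information bounds control the first derivative, which gives only $|\hat f(k)|=O(\sqrt L/|k|)$.

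Closest to our first result is the work of Matsumoto [9]. He introduced the cost of simulating many uses of a channel from a Gaussian sample, to first order at one parameter value, and bounded it below by the regularized right logarithmic derivative (RLD) information. Hayashi computed the RLD information of a channel [10] and recently characterized when it equals the asymptotic symmetric logarithmic derivative (SLD) information [11].

In this work, we show that these two quantities are exact thresholds for the whole function class, uniformly in the input and over adaptive networks. The SLD information determines which classical devices a noisy QNN can imitate. The RLD information determines which classical devices can imitate every noisy QNN. The main step is the sufficiency of the RLD threshold, which to our knowledge was not known. For comparison, the familiar representation of dephasing by Gaussian random angles gives the variance $\ln(r^{-2})/L$, where $r=1-2\gamma$. The true threshold is $(r^{-2}-1)/L$.

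*Frequency response*—Uniform approximation does not see exponentially small amplitudes, which matter when a readout scale is trained, as in Ref. [3]. We find their exact exponent for every noise channel. Under aligned noise, every Pauli path that reaches frequency $k$ is damped by $r^{|k|}$ or more. Nevertheless, the sum of these paths can have constant amplitude for $k$ of order $\sqrt L$.

Section II A describes the function class and Sec. II B the frequency response. Section III discusses what remains open. The proofs are in the Supplementary Material.

## II. Results

### A. The Function Class of Noisy Re-uploading

#### 1. Circuit and Noise Model

Fix a Pauli string $P$ and a finite-dimensional channel $\mathcal E$. The encoding gate is

$$\mathcal N_x(X)=\mathcal E\big(e^{-ixP/2}Xe^{ixP/2}\big),$$

and we assume that it is not constant in $x$. *Aligned noise* means $\mathcal E(X)=(1-\gamma)X+\gamma PXP$ with $0<\gamma<1/2$.

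An *$L$-upload network* is a finite-dimensional circuit with $L$ copies of $\mathcal N_x$, arbitrary $x$-independent channels around them, and a final observable with $\|O\|\le1$. Ancillas, feedback and error correction are allowed. Let $\mathcal F_L$ be the set of outputs $f(x)=\langle O\rangle_x$. This set is convex, increases with $L$, and is invariant under translations and sign changes.

The classical device receives one sample $x+\zeta$, where $\zeta$ is centered Gaussian with variance $v$ and density $\varphi_v$. It returns a periodic function of the sample with values in $[-1,1]$. Its mean outputs form the set

$$\mathcal H_v=\{\varphi_v*g:\ g\text{ is measurable and }2\pi\text{-periodic},\ |g|\le1\}.$$

For sequences of function classes, we write $\mathcal A_L\preceq\mathcal B_L$ if

$$\sup_{f\in\mathcal A_L}\ \inf_{f'\in\mathcal B_L}\|f-f'\|_\infty\to0\qquad(L\to\infty).$$

#### 2. Main Theorem

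Let $V$ be a minimal Stinespring isometry of $\mathcal E$, with environment $E$. For an operator $h$ on $E$, put $[h]=V^\dagger(1\otimes h)V$. Define

$$F_S=\min\{\|[h^2]\|-1:\ h=h^\dagger,\ [h]=P\},$$

with $F_S=\infty$ if no such $h$ exists. This is the asymptotic SLD information of the gate [8].

If $VP=bV$ for an operator $b$ on $E$, define

$$\ell=\tfrac i2(b^\dagger-b),\qquad F_R=\|[\ell^2]\|,$$

and otherwise put $F_R=\infty$. This is the RLD information [10] in Stinespring form. By minimality, $b$ is unique and $b^2=1$. The choice $h=(b+b^\dagger)/2$ satisfies $[h]=P$ and $h^2=1+\ell^2$, so $F_S\le F_R$. Also $F_S>0$, since $F_S=0$ would give $VP=hV$ and make the gate constant.

**Theorem 1.** *For every encoding gate and every $v>0$:*

*(a) $\mathcal H_{v/L}\preceq\mathcal F_L$ if and only if $v\ge1/F_S$.*

*(b) $\mathcal F_L\preceq\mathcal H_{v/L}$ if and only if $v\le1/F_R$.*

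Sufficiency in (a) is an application of optimal phase estimation. For (b), we move all dependence on $x$ into the environments, where it becomes asymptotically classical, and then invert the Gaussian convolution. The proof is in Supp. II. It also yields a single simulator that works for all networks.

**Corollary 1.** *Suppose $F_R<\infty$. There are $L$-step noise processes with memory (quantum combs) $S_L$, independent of $x$ and of the network, such that*

$$f=\varphi_{1/(F_RL)}*f_{S_L}+o(1)$$

*uniformly over inputs and networks. Here $f_{S_L}$ is the output when $S_L$ replaces the $L$ copies of $\mathcal E$.*

Thus independent errors on the uploads contain one common random shift of the input. No processing can remove this shift, because it is indistinguishable from a change of $x$.

#### 3. Aligned and Depolarizing Noise

For aligned noise, Supp. II E gives $F_S=F_R=F:=r^2/(1-r^2)$, so the two thresholds meet.

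**Corollary 2.** *For aligned noise, the Hausdorff distance between $\mathcal F_L$ and $\mathcal H_{1/(FL)}$ in the uniform norm tends to zero. In particular, uniformly in $k\ne0$,*

$$\sup_{f\in\mathcal F_L}|\hat f(k)|=\frac2\pi\,e^{-k^2/(2FL)}+o(1).$$

The factor $2/\pi$ is the largest nonconstant Fourier coefficient of a real function bounded by one. For every bounded target and input distribution, the least mean-squared error of a noisy QNN is therefore that of the one-sample classical device, up to $o(1)$.

Next take $P=Z$ and a one-qubit Pauli channel with positive probabilities $p_0,p_x,p_y,p_z$. Put

$$q_1=p_0+p_z,\quad q_2=p_x+p_y,\quad \nu_1=4p_0p_z/q_1^2,\quad \nu_2=4p_xp_y/q_2^2.$$

Then

$$1+F_S=\frac1{q_1\nu_1+q_2\nu_2},\qquad 1+F_R=\frac{q_1}{\nu_1}+\frac{q_2}{\nu_2}.\tag{1}$$

These agree exactly when $\nu_1=\nu_2$. Depolarizing noise has $\nu_1<\nu_2=1$. A depolarized QNN is therefore not asymptotically equivalent to $\mathcal H_{v/L}$ for any $v$.

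### B. Frequency Response under General Noise

#### 1. A Single-Gate Formula

The formula for $\mathcal N_x$ makes sense at complex $x$. Define

$$\Lambda(t)=\ln\|\mathcal N_{it}\|_\diamond,\qquad I(s)=\sup_{t\in\mathbb R}\{st-\Lambda(t)\},\qquad s_0=\min_{h=h^\dagger}\|P-[h]\|.$$

The function $\Lambda$ plays the role of the cumulant generating function in Cramér's theorem.

**Theorem 2.** *Every $f\in\mathcal F_L$ satisfies*

$$|\hat f(k)|\le e^{-LI(k/L)}.\tag{2}$$

*Conversely, there is a constant $C$, depending only on the gate, such that for $L\ge2$ every real trigonometric polynomial $y$ with*

$$|\hat y(k)|\le e^{-LI(k/L)-C\sqrt{L\ln L}}\quad\text{for all }k$$

*belongs to $\mathcal F_L$. It is computed exactly with all uploads in one layer.*

*Moreover, $I(s)=0$ exactly when $|s|\le s_0$. If $s_0=0$, then $I(s)\sim s^2/(2F_S)$ as $s\to0$.*

Adaptivity thus never improves the exponent. Every gate either has a passband $|k|\le s_0L$ without exponential loss, or has an exponent that is quadratic near zero. The number $s_0^2$ is the Heisenberg-limit coefficient of Ref. [8]. The proof is in Supp. III.

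#### 2. Aligned Noise

**Theorem 3.** *For aligned noise and $|s|\le1$,*

$$I(s)=s\operatorname{artanh}\tau+\frac12\ln\frac{1-r^2-\tau^2}{(1-r^2)(1-\tau^2)},\qquad \tau=\frac{2s(1-r^2)}{r^2+\sqrt{r^4+4s^2(1-r^2)}}.$$

*There is $c_r>0$ such that $c_r\,e^{-LI(k/L)}\cos kx\in\mathcal F_L$ for all $L\ge1$ and $|k|\le L$.*

The proof is in Supp. IV. If several inputs $x_j$ are uploaded $L_j$ times each, the proof of Eq. (2), applied in every variable, gives

$$|\hat f(\boldsymbol\omega)|\le\exp\Big(-\sum_jL_jI(\omega_j/L_j)\Big).$$

Since $I(\pm1)=\ln(1/r)$, the factor $(1-2\gamma)^{\|\boldsymbol\omega\|_1}$ of Ref. [3] is the case $L_j=1$.

#### 3. A Frequency Principle Forced by Noise

**Corollary 3.** *Train a smoothly parameterized model $af_{\boldsymbol\theta}$, with $f_{\boldsymbol\theta}\in\mathcal F_L$, by gradient flow in $(a,\boldsymbol\theta)$ on a smooth nonnegative loss. Let $a_0$ and $\mathcal L_0>0$ be the initial scale and loss. If the model's $k$th Fourier coefficient has modulus at least $c$ at time $T$, then*

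$$T\ge\big(c\,e^{LI(k/L)}-|a_0|\big)_+^2\big/\mathcal L_0.$$

Indeed, gradient flow gives $\int_0^T\dot a^2\le\mathcal L_0$. Hence $|a(T)|\le|a_0|+\sqrt{T\mathcal L_0}$, and Eq. (2) applies. The bound holds for every ansatz and initialization.

## III. Conclusion and Outlook

We have described noisy re-uploading at two scales. At constant amplitude, its outputs lie between two Gaussian-smoothed classes whose variances are both optimal. These classes coincide for aligned noise. At exponentially small amplitude, the outputs fill a box in Fourier space, up to a subexponential factor, and one gate determines the sides of the box.

The upper bounds also hold when the remaining gates are noisy. The constructions use clean ancillas and controls, and we do not claim that a prescribed ansatz attains them. We have not obtained a convergence rate in Theorem 1 or identified the limiting class when $F_S<F_R$. Depolarizing noise is the natural first case of the latter problem.

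## References

[1] A. Pérez-Salinas *et al.*, Quantum **4**, 226 (2020); M. Schuld, R. Sweke, and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[2] E. Fontana, I. Rungger, R. Duncan, and C. Cîrstoiu, arXiv:2206.08811; E. Fontana *et al.*, *Classical simulations of noisy variational quantum circuits*, npj Quantum Inf. (2025).

[3] R. Lu, R. Zhang, W. Li, Z. Wei, D.-L. Deng, and Z. Liu, arXiv:2601.03169.

[4] A. Barthe and A. Pérez-Salinas, arXiv:2311.10822.

[5] P. Sulimov and C. Lehmann, arXiv:2611.01314, and references therein.

[6] L. Gonon, A. Jacquier, and M. Mordarski, arXiv:2604.02064; H. Kang, M. Sevior, and M. Usman, arXiv:2606.14206.

[7] A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008); R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă, Nat. Commun. **3**, 1063 (2012).

[8] S. Zhou and L. Jiang, PRX Quantum **2**, 010343 (2021).

[9] K. Matsumoto, arXiv:1006.0300.

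[10] M. Hayashi, Commun. Math. Phys. **304**, 689 (2011).

[11] M. Hayashi, arXiv:2611.16578.

[12] I. Marvian and R. W. Spekkens, Phys. Rev. A **90**, 062110 (2014).

[13] O. E. Barndorff-Nielsen and R. D. Gill, J. Phys. A **33**, 4481 (2000).

[14] I. I. Hirschman and D. V. Widder, *The Convolution Transform* (Princeton, 1955), Ch. VIII.

[15] A. Jenčová, J. Math. Phys. **55**, 022201 (2014); see also G. Gutoski, J. Math. Phys. **53**, 032202 (2012).

[16] J. Pitman, J. Combin. Theory A **77**, 279 (1997).

# Supplementary Material

Constants may depend on the gate, but never on the network.

## I. Complex Inputs and Pure Tones

**Lemma 1.** *The function $\Lambda$ is even and convex, and $0\le\Lambda(t)\le|t|$. Every $f\in\mathcal F_L$ satisfies $|f(x+it)|\le e^{L\Lambda(t)}$ and Eq. (2). As $t\to0$, we have $\Lambda(t)=s_0|t|+O(t^2)$. If $F_S<\infty$, then*

$$\Lambda(t)\le F_St^2/2+O(|t|^3).\tag{3}$$

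*Proof.* We have $\mathcal N_{it}(X)=\mathcal E(e^{tP/2}Xe^{-tP/2})$, so $\Lambda(t)\le|t|$. Taking adjoints shows that $\Lambda$ is even. The diamond norm of $\mathcal N_{x+it}$ does not depend on $x$, so the three-lines theorem gives convexity. Since $\Lambda(0)=0$, it follows that $\Lambda\ge0$.

The value $f(x+it)$ is obtained by inserting $\mathcal N_{x+it}$ in the circuit. Submultiplicativity of the diamond norm bounds it by $e^{L\Lambda(t)}$. The $k$th Fourier coefficient of $f(\cdot-it)$ is $e^{kt}\hat f(k)$, which gives Eq. (2).

For the expansions, we use the freedom in the environment [7] at imaginary input. For Hermitian $h$, let $V_t=e^{-th/2}Ve^{tP/2}$. Then $\mathcal N_{it}(X)=\operatorname{Tr}_E V_tXV_{-t}^\dagger$, so $e^{\Lambda(t)}\le\|V_t\|\|V_{-t}\|$. Now

$$V_t^\dagger V_t=e^{tP/2}[e^{-th}]e^{tP/2}=1+t(P-[h])+O(t^2).$$

Hence $\Lambda(t)\le s_0|t|+O(t^2)$. If $[h]=P$, the same expression equals $1+\frac{t^2}2([h^2]-1)+O(|t|^3)$, which gives Eq. (3).

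For the matching lower bound when $s_0>0$, we use the code of Ref. [8]. Norm duality gives states $\rho,\rho'$ with $\operatorname{Tr}(\rho-\rho')P=2s_0$ and $\operatorname{Tr}(\rho-\rho')[h]=0$ for all $h$. Let $\psi,\psi'$ purify them. The vectors $V\psi,V\psi'$ have equal marginals on $E$, so $\|(\mathcal E\otimes\mathrm{id})(|\psi\rangle\langle\psi'|)\|_1=1$ by Uhlmann's theorem. The input $e^{-tP/2}|\psi\rangle\langle\psi'|e^{tP/2}$ has trace norm $1-s_0t+O(t^2)$. Therefore $\Lambda(t)\ge s_0t+O(t^2)$. ∎

Let $\mathcal C_L$ consist of the complex functions

$$\phi(x)=\operatorname{Tr}\big[W(\mathcal N_x^{\otimes L}\otimes\mathrm{id})(X)\big],\qquad\|X\|_1\le1,\quad\|W\|\le1,$$

with any finite ancilla. Put $A_L(k)=\max_{\phi\in\mathcal C_L}|\hat\phi(k)|$. This is the diamond norm of the $k$th mode of $\mathcal N_x^{\otimes L}$, in the spirit of Ref. [12]. Since the gate is not constant, $\kappa:=A_1(1)>0$.

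**Lemma 2.** *We have $A_L(-k)=A_L(k)$ and $A_{L+L'}(k+k')\ge A_L(k)A_{L'}(k')$. For $|k|\le L$, we have $\kappa^{|k|}\le A_L(k)\le1$, and every tone $A_L(k)\cos(kx+\alpha)$ is computed by a network with one layer of $L$ uploads.*

*Proof.* The set $\mathcal C_L$ contains $1$, its elements are bounded by one, and it is closed under conjugation. Tensor products give $\mathcal C_L\mathcal C_{L'}\subset\mathcal C_{L+L'}$. These facts prove the relations for $A_L$.

The set is also convex, using a classical flag, and is closed under translations and constant phases. Averaging $e^{-iku}\phi(x+u)$ over $2L+1$ equally spaced values of $u$ shows that $\hat\phi(k)e^{ikx}\in\mathcal C_L$.

It remains to implement $\operatorname{Re}\phi$. By the singular value decomposition and convexity, take $X=|\psi\rangle\langle\psi'|$ with unit vectors. Prepare $(|0\rangle\psi+|1\rangle\psi')/\sqrt2$, apply the gates, and measure $|1\rangle\langle0|\otimes W+\text{h.c.}$ ∎

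## II. Proof of Theorem 1 and Its Corollaries

The Hausdorff distance between $\mathcal H_{v/L}$ and $\mathcal H_{v'/L}$ is at most $\|\varphi_v-\varphi_{v'}\|_1$ for every $L$. In both sufficiency proofs we may therefore assume a strict inequality.

### A. The Inner Threshold

*Sufficiency.* Zhou and Jiang [8, Theorems 1 and 2] prove that the largest SLD information of $(\mathcal N_x^{\otimes m}\otimes\mathrm{id})(\rho)$, divided by $m$, tends to $F_S$. This includes $F_S=\infty$. Given $v>1/F_S$, fix $m$ and an input whose output has SLD information $J>m/v$ at zero. The SLD operator divided by $J$ is an observable $T$ with mean $x+O(x^2)$ and variance $1/J+O(|x|)$.

We use two-stage estimation [13]. Choose $\eta>0$ with $v_0:=m/((1-\eta)J)<v$. Spend $\lfloor\eta L\rfloor$ uploads on sampling signs with means $\kappa\cos x$ and $\kappa\sin x$, as Lemma 2 allows. By Hoeffding's inequality, this gives an estimate $\tilde x$ within $L^{-1/3}$ of $x$ modulo $2\pi$, with probability $1-o(1)$ uniformly in $x$.

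Precede every remaining gate by a rotation through $-\tilde x$. Measure $T$ on $\lfloor(1-\eta)L/m\rfloor$ independent blocks, and let $\hat x$ be $\tilde x$ plus the sample mean. Given a good $\tilde x$, the bias is $O(L^{-2/3})$. By the Berry–Esseen theorem, $\sqrt L(\hat x-x)$ tends in law to $N(0,v_0)$, uniformly in $x$.

For $|g|\le1$, the function $g_1=\varphi_{(v-v_0)/L}*g$ is bounded by one and is $O(\sqrt L)$-Lipschitz. The network that returns $g_1(\hat x)$ therefore computes $\varphi_{v/L}*g+o(1)$, uniformly in $x$ and $g$.

*Necessity.* Assume $F_S<\infty$, fix $c>0$, and let $k=\lfloor c\sqrt L\rfloor$. The tone $e^{-vk^2/(2L)}\cos kx$ lies in $\mathcal H_{v/L}$. If networks approximate it, then Eqs. (2) and (3), with $t=c/(F_S\sqrt L)$, give

$$\tfrac12e^{-vc^2/2}\le e^{-c^2/(2F_S)}.$$

Letting $c\to\infty$ yields $v\ge1/F_S$. ∎

### B. Sufficiency of the Outer Threshold

Assume $F_R<\infty$ and put $\epsilon=L^{-1/2}$.

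**Lemma 3.** *Let $p=(1+f)/2$ with $f\in\mathcal F_L$, and let $x\in\mathbb R$. There are random variables $\chi\in\{0,1\}$, $\Sigma\in\mathbb R$ and $\Phi\in[0,F_R]$ such that*

$$p(x+i\epsilon y)=\mathbb E\big[\chi\,e^{iy\Sigma+y^2\Phi/2}\big]+o(1).$$

*For fixed $R$, the error is uniform in $|y|\le R$, in $x$, and in the network.*

*Proof.* By translation invariance, take $x=0$. Purify the network, using $V$ for each upload, and let $\Psi$ be its final vector at input zero. We have $Ve^{-izP/2}=e^{-izb/2}V$, and no later gate touches an environment. Therefore

$$p(z)=\langle\Psi|M\otimes G(z)^{\otimes L}|\Psi\rangle,\qquad M=\frac{1+O}2,\quad G(z)=e^{izb^\dagger/2}e^{-izb/2}.$$

This identity and $[G(z)]=1$ hold for real $z$, and hence for all complex $z$. For $z=i\epsilon y$, write $G=1+z\ell+\delta$. Then $[\ell]=[\delta]=0$ and $\|\delta\|=O(\epsilon^2)$.

We first remove $\delta$. Let $\Psi_n$ and $\Psi_n'$ be the vectors after $n$ uploads when $V$ is replaced by $GV$ and by $(1+z\ell)V$, respectively. We have

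$$[G^\dagger G]=1+[(G-1)^\dagger(G-1)]=1+O(\epsilon^2),$$

and likewise for $1+z\ell$. Both vectors thus have norm $O(1)$ for $n\le L$. Suppressing the intermediate isometries, their difference obeys

$$D_n=GVD_{n-1}+\delta V\Psi'_{n-1}.$$

The cross term in $\|D_n\|^2$ is controlled by $[G^\dagger\delta]=[(G-1)^\dagger\delta]=O(\epsilon^3)$. Hence

$$\|D_n\|^2\le(1+O(\epsilon^2))\|D_{n-1}\|^2+O(\epsilon^3),$$

so $\|D_L\|^2=O(\epsilon)$. We may replace $G$ by $1+z\ell$ at a cost of $o(1)$.

The remaining operators commute. In the state $\Psi$, measure $\ell$ on each environment, with outcomes $\xi_1,\dots,\xi_L$. Also measure $\{1-M,M\}$, with outcome $\chi$. Then

$$p(i\epsilon y)=\mathbb E\Big[\chi\prod_j(1+i\epsilon y\xi_j)\Big]+o(1).$$

Put $\Sigma=\epsilon\sum_j\xi_j$ and $\Phi_0=\epsilon^2\sum_j\xi_j^2$. Since $|\xi_j|\le\|\ell\|$, the product equals $\exp(iy\Sigma+y^2\Phi_0/2+O(\epsilon))$.

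Each environment can be measured directly after its upload. Consequently,

$$\mathbb E[\xi_j^2\mid\xi_1,\dots,\xi_{j-1}]\le\|[\ell^2]\|=F_R.$$

Orthogonality of martingale differences gives $\mathbb E(\Phi_0-F_R)_+=O(\epsilon)$. Since $\Phi_0\le\|\ell\|^2$, we may take $\Phi=\min(\Phi_0,F_R)$. ∎

Now let $v<1/F_R$. We apply a truncated form of the classical inversion formula for Gaussian convolution [14]:

$$g(x)=\int_{-R}^Rf(x+i\epsilon y)\varphi_v(y)\,dy.\tag{4}$$

This function is real and periodic. Put

$$\eta_R=\iint_{u^2+y^2>R^2}e^{F_Ry^2/2}\varphi_v(u)\varphi_v(y)\,du\,dy.$$

Because $vF_R<1$, we have $\eta_R\to0$ as $R\to\infty$.

For every real $\Sigma$ and $\Phi\le F_R$,

$$\int_{\mathbb R}e^{iy\Sigma+y^2\Phi/2}\varphi_v(y)\,dy=\frac{e^{-v\Sigma^2/(2(1-v\Phi))}}{\sqrt{1-v\Phi}}>0.$$

Truncation to $|y|\le R$ changes this integral by at most $\eta_R$. Applying Lemma 3 to $f$ and to $-f$ gives

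$$\|g\|_\infty\le1+2\eta_R+o(1).\tag{5}$$

Next,

$$(\varphi_{v/L}*g)(x)=\iint_{|y|\le R}f\big(x+\epsilon(u+iy)\big)\varphi_v(u)\varphi_v(y)\,du\,dy.$$

By the mean value property, the disc $u^2+y^2\le R^2$ contributes $f(x)$ times its Gaussian mass. On the rest of the strip, Lemma 1 and $F_S\le F_R$ bound $|f|$ by $(1+o(1))e^{F_Ry^2/2}$. Thus

$$\|\varphi_{v/L}*g-f\|_\infty\le2\eta_R+o(1).\tag{6}$$

Clipping $g$ to $[-1,1]$ puts $f$ within $4\eta_R+o(1)$ of $\mathcal H_{v/L}$. Let $L\to\infty$ and then $R\to\infty$. ∎

### C. Necessity of the Outer Threshold

Suppose $\mathcal F_L\preceq\mathcal H_{v/L}$. Take a pure state $\psi$ of the gate input and a reference of equal dimension, with full Schmidt rank. Put $\Psi=V\psi$ and $\rho_x=(\mathcal N_x\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$. We claim that every operator $T$ on the output and reference, Hermitian or not, satisfies

$$v\,|\operatorname{Tr}\dot\rho_0T|^2\le\|T\Psi\|^2.\tag{7}$$

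Subtracting the mean of $T$ preserves the left side and does not increase the right, so assume $\operatorname{Tr}\rho_0T=0$. Put $\alpha=\|T\Psi\|^2$ and $\beta=|\operatorname{Tr}\dot\rho_0T|^2$. On $L$ copies, consider

$$B=\frac1L\Big(\sum_jT_j\Big)^\dagger\Big(\sum_jT_j\Big)\ge0.$$

For fixed $u$, its mean in $\rho_{\epsilon u}^{\otimes L}$ tends to $\alpha+\beta u^2$. Its second moment stays bounded, since each index that occurs only once in the expansion of $B^2$ contributes $O(\epsilon)$.

For fixed $K$, apply the hypothesis to the observable $2\min(B,K)/K-1$. As a function of $u$, the mean of $\min(B,K)$ is then within $o(1)$ of $\varphi_v*g$ for some bounded $g\ge0$. Since $0\le B-\min(B,K)\le B^2/K$, letting $K$ grow slowly with $L$ gives functions $g_L\ge0$ with

$$(\varphi_v*g_L)(u)\to\alpha+\beta u^2\quad\text{for every }u.$$

Equivalently,

$$\int e^{uy/v}g_L(y)\varphi_v(y)\,dy\to\int e^{uy/v}\big(\alpha+\beta(y^2-v)\big)\varphi_v(y)\,dy.$$

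By the continuity and uniqueness theorems for two-sided Laplace transforms, the last density is nonnegative. At $y=0$ this gives Eq. (7).

The marginal of $\Psi$ on $E$ has full rank, so the vectors $T\Psi$ exhaust the joint space. Let $\Pi$ project onto $\ker\rho_0$. Applying Eq. (7) to $T^\dagger\Pi$ gives $\langle T\Psi|\Pi VP\psi\rangle=0$ for every $T$. Therefore

$$VP\psi\in\operatorname{supp}\rho_0\otimes E=\{b\Psi:\ b\text{ acts on }E\}.$$

As $\psi$ has full Schmidt rank, $VP=bV$ for some $b$. It follows that $\operatorname{Tr}\dot\rho_0T=\langle\ell\Psi|T\Psi\rangle$. Choosing $T\Psi=\ell\Psi$ gives $v\langle\psi|[\ell^2]|\psi\rangle\le1$. The supremum over $\psi$ yields $vF_R\le1$. ∎

### D. Proof of Corollary 1

The output of a network is a linear functional of the Choi operator placed in its $L$ slots. We use the dual description of the strategy norm [15]: if a Hermitian operator $X$ gives a value of modulus at most $\lambda$ in every network, then $-\lambda S\le X\le\lambda S$ for some comb $S$.

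Let $X$ be the Choi operator of $\int_{-R}^R\mathcal N_{i\epsilon y}^{\otimes L}\varphi_v(y)\,dy$. It is Hermitian, and its value in a network is $g(0)$ from Eq. (4). By Eq. (5), we may take $\lambda=1+2\eta_R+o(1)$.

The positive operator $\lambda S-X$ has value at most $3\eta_R+o(1)$ when $O=1$. The same bound therefore holds in modulus for every $\|O\|\le1$. Applying this to all translates of a network gives $\|g-f_S\|_\infty\le5\eta_R+o(1)$. Combine this with Eq. (6), and let $v\uparrow1/F_R$ and $R\to\infty$ along a diagonal sequence. ∎

### E. Pauli Channels

Let $V=\sum_j\sqrt{p_j}\,\sigma_j\otimes|j\rangle$ and $D=\operatorname{diag}(p_j)$. Put

$$h_1=|0\rangle\langle z|+|z\rangle\langle0|,\qquad h_2=-i|x\rangle\langle y|+i|y\rangle\langle x|.$$

Then $[h_j]=q_j\sqrt{\nu_j}\,Z$, $[h_j^2]=q_j$, and $b=D^{1/2}(h_1+h_2)D^{-1/2}$. The Hermitian part of $b$ is $\sum_j\nu_j^{-1/2}h_j$, and its square is $1+\ell^2$. This gives $F_R$ in Eq. (1).

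If $[h]=Z$, taking normalized traces gives

$$1\le q_1\sqrt{\nu_1}|h_{0z}|+q_2\sqrt{\nu_2}|h_{xy}|,\qquad\|[h^2]\|\ge q_1|h_{0z}|^2+q_2|h_{xy}|^2.$$

By Cauchy–Schwarz, $\|[h^2]\|\ge1/\sum_jq_j\nu_j$, with equality for $h\propto\sum_j\sqrt{\nu_j}h_j$. This gives $F_S$.

For aligned noise, only the first block is present, with $P$ in place of $Z$, $q_1=1$ and $\nu_1=1-r^2$. Hence $F_S=F_R=F$, which proves Corollary 2. ∎

## III. Proof of Theorem 2

Equation (2) is part of Lemma 1. For the converse, fix a block length $m$. For each $t$, some $\phi\in\mathcal C_1$ satisfies $|\phi(-it)|=e^{\Lambda(t)}$. Since $\phi^m\in\mathcal C_m$,

$$e^{m\Lambda(t)}\le(2m+1)\max_{|j|\le m}A_m(j)e^{jt}.$$

Let $\Gamma$ be the least concave majorant of $j\mapsto\ln A_m(j)$ on $[-m,m]$. For $s=k/L\in[-1,1]$,

$$\Gamma(sm)=\inf_t\Big\{\max_j\big(\ln A_m(j)+jt\big)-smt\Big\}\ge-mI(s)-\ln(2m+1).$$

Write the point $(sm,\Gamma(sm))$ as a convex combination of two points $(j_a,\ln A_m(j_a))$, with weights $\lambda_1,\lambda_2$. Use $\lfloor\lambda_aL/m\rfloor$ blocks of frequency $j_a$, and let $\delta_a$ be the discarded fractional parts. There remain $L'=m(\delta_1+\delta_2)<2m$ uploads and a frequency $k'=\delta_1j_1+\delta_2j_2$, with $|k'|\le L'$. Lemma 2 and $\ln A_m\le0$ give

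$$\ln A_L(k)\ge-LI(k/L)-\frac Lm\ln(2m+1)-2m\ln(1/\kappa).$$

The choice $m=\lceil\sqrt{L\ln L}\rceil$ makes the error $O(\sqrt{L\ln L})$.

The hypothesis on $y$ forces its degree to be at most $L$, because $I(s)=\infty$ for $|s|>1$. For large enough $C$, it also gives $|\hat y(k)|\le A_L(k)/(2L+1)$. Then

$$y=\sum_{|k|\le L}|\hat y(k)|\cos\big(kx+\arg\hat y(k)\big)$$

is a convex combination of zero and the tones in Lemma 2.

Finally, convexity and $\Lambda'(0+)=s_0$ show that $I(s)=0$ exactly for $|s|\le s_0$. If $s_0=0$, then $F_S<\infty$. Fix $c>0$ and put $k=\lfloor cF_S\sqrt L\rfloor$. Theorem 1(a) supplies networks with $|\hat f(k)|\ge\frac12e^{-F_Sc^2/2}-o(1)$. By Eq. (2),

$$L\Lambda(c/\sqrt L)\ge F_Sc^2/2-\ln2-o(1).$$

Since $\Lambda$ is nondecreasing on $[0,\infty)$, we obtain $\liminf_{t\to0}\Lambda(t)/t^2\ge F_S/2-(\ln2)/c^2$. Letting $c\to\infty$ and using Eq. (3) gives $\Lambda(t)\sim F_St^2/2$. By convexity, its Legendre transform satisfies $I(s)\sim s^2/(2F_S)$. ∎

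## IV. Proof of Theorem 3

### A. The Rate Function

The diamond norm is attained on a rank-one input $|\psi\rangle\langle\psi'|$. Let $a_0,a_1$ and $a_0',a_1'$ be the norms of the components of these unit vectors in the $+1$ and $-1$ eigenspaces of $P$. The output has the same trace norm as

$$\begin{pmatrix}a_0a_0'&re^ta_0a_1'\\ re^{-t}a_1a_0'&a_1a_1'\end{pmatrix}.\tag{8}$$

For a $2\times2$ matrix, $\|\cdot\|_1^2=\|\cdot\|_2^2+2|\det|$. Put $\sigma=a_0a_1'-a_1a_0'$ and $\sigma'=a_0a_1'+a_1a_0'\in[0,1]$. The squared trace norm is then

$$1-\sigma^2+r^2(\sigma\cosh t+\sigma'\sinh t)^2.$$

For $t\ge0$, it is best to take $\sigma\ge0$ and $\sigma'=1$. This is realized by $a=(\sqrt p,\sqrt q)$ and $a'=(\sqrt q,\sqrt p)$, where $p=(1+\sigma)/2$ and $q=1-p$.

Define $t_*$ by $e^{2t_*}=2r^{-2}-1$. Maximizing the quadratic over $\sigma\in[0,1]$ gives

$$\Lambda(t)=\begin{cases}\dfrac12\ln\dfrac{1-r^2}{1-r^2\cosh^2t},&0\le t\le t_*,\\[2mm] t+\ln r,&t\ge t_*.\end{cases}$$

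On $[0,t_*]$, the maximizer is

$$\sigma=\frac{r^2\sinh t\cosh t}{1-r^2\cosh^2t}=\Lambda'(t),$$

which increases from $0$ to $1$. With $\tau=\tanh t$, the equation $\Lambda'(t)=s$ becomes $s\tau^2+r^2\tau=s(1-r^2)$. Solving it gives the stated formula for $I$. Also $\kappa=r$.

### B. Attainment within a Constant Factor

By Lemma 2, it suffices to prove $A_L(k)\gtrsim e^{-LI(k/L)}$ for $0\le k\le L$. All implied constants depend only on $r$.

We may assume that $L-k$ is even. Indeed, the case $L=1$, $k=0$ is trivial, and in the other odd cases

$$A_L(k)\ge A_{L-1}(k),\qquad(L-1)I\big(k/(L-1)\big)\le LI(k/L)+\Lambda(t_*).$$

Put $s=k/L$, $p=(1+s)/2$, $q=1-p$ and $w=qL$. If $w$ is below a fixed constant $w_0$, then choosing $t=t_*$ in the definition of $I$ gives

$$e^{-LI(s)}\le r^Le^{2wt_*}\le e^{2w_0t_*}A_L(k).$$

We may therefore assume that $w$ is large.

*The input.* Choose $t\in[0,t_*]$ with $\Lambda'(t)=s$. Take one unit vector from each eigenspace of $P$ as a qubit basis. Swapping the columns of the optimal matrix (8) gives

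$$T=\begin{pmatrix}pre^t&\sqrt{pq}\\ \sqrt{pq}&qre^{-t}\end{pmatrix}.$$

Its eigenvalues are $\lambda_+>0$ and $-\lambda_-<0$, with $N:=\lambda_++\lambda_-=e^{\Lambda(t)}$.

Let $\psi$ be the component of $a^{\otimes L}$ of Hamming weight $w$, and let $\psi'$ be the component of $a'^{\otimes L}$ of weight $L-w$. The input $X=|\psi\rangle\langle\psi'|$ has the single frequency $-k$, and

$$\|X\|_1=\binom Lwq^wp^{L-w}\lesssim w^{-1/2}.$$

If $\Pi$ projects onto weight $w$, then $\mathcal N_{it}^{\otimes L}(X)$ equals $\Pi T^{\otimes L}\Pi$ up to a permutation of columns. Hence

$$A_L(k)\gtrsim\sqrt w\,e^{-kt}\,\|\Pi T^{\otimes L}\Pi\|_1.\tag{9}$$

*The trace norm.* By Schur–Weyl duality, $T^{\otimes L}$ is the direct sum of the blocks $(\det T)^j\operatorname{Sym}^{L-2j}T$, with multiplicities $\binom Lj\frac{L-2j+1}{L-j+1}$. For $j\le w$, the projector $\Pi$ selects in each block the single symmetric vector of weight $w-j$.

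Let $e$ be the positive unit eigenvector of $T$, and put $K_{\mu\nu}=T_{\mu\nu}e_\nu/(\lambda_+e_\mu)$. This is a stochastic matrix. The selected diagonal entry of $\operatorname{Sym}^{L-2j}T$ is a row sum of $T^{\otimes(L-2j)}$ over strings of equal weight, in which the factors $e_\nu/e_\mu$ cancel. It therefore equals $\lambda_+^{L-2j}\Pr(Y_j=0)$, where

$$Y_j=\operatorname{Bin}(pL-j,K_{01})-\operatorname{Bin}(qL-j,K_{10})$$

and the two binomials are independent. With $\vartheta=\lambda_-/N$, we obtain

$$\|\Pi T^{\otimes L}\Pi\|_1=N^L\sum_{j=0}^w\binom Lj\vartheta^j(1-\vartheta)^{L-j}\,\frac{L-2j+1}{L-j+1}\,\Pr(Y_j=0).\tag{10}$$

*Centering.* We have $N^2=(T_{00}-T_{11})^2+4pq$. Since $p$ is stationary at the optimum, differentiating in $t$ gives $s=(T_{00}^2-T_{11}^2)/N^2$. Together with $T=Nee^{\mathsf T}-\lambda_-1$, this yields

$$p-\vartheta=(1-2\vartheta)e_0^2,\qquad q-\vartheta=(1-2\vartheta)e_1^2.$$

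Since $e_0^2K_{01}=e_1^2K_{10}$, it follows that $\mathbb EY_j=(\vartheta L-j)(K_{01}-K_{10})$.

*Orders of magnitude.* Because $p\ge1/2$ and $t\le t_*$, each of

$$N,\quad\lambda_+,\quad K_{00},\quad e_0,\quad1-2\vartheta=(\operatorname{Tr}T)/N$$

is of order one. From $\lambda_+\lambda_-=pq(1-r^2)$ and $Ne_1^2=T_{11}+\lambda_-$, each of $\vartheta$, $e_1^2$, $q-\vartheta$ and $K_{01}$ is of order $q$. For large $w$, every integer $j$ with $|j-\vartheta L|\le\sqrt w$ therefore lies in $[0,w]$ and satisfies

$$\frac{L-2j+1}{L-j+1}\gtrsim1,\qquad|\mathbb EY_j|\le\sqrt w,\qquad\operatorname{Var}Y_j\asymp w.$$

Also $L\vartheta(1-\vartheta)\asymp w$.

We now use the local limit theorem for a sum $Y$ of independent Bernoulli variables with mean $\mu$ and variance $\varsigma^2$ (see Ref. [16]):

$$\sup_n\big|\varsigma\Pr(Y=n)-\varphi_1((n-\mu)/\varsigma)\big|\le C/\varsigma,$$

with an absolute constant $C$. It applies both to $\operatorname{Bin}(L,\vartheta)$ and to $Y_j+qL-j$. If $w_0$ is large enough, each of the roughly $2\sqrt w$ selected terms of the sum in Eq. (10) is $\gtrsim1/w$. The sum is thus $\gtrsim w^{-1/2}$, and Eq. (9) gives

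$$A_L(k)\gtrsim e^{-kt}N^L=e^{-LI(k/L)}.\qquad∎$$
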